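# Multiplex Network Regression with Many Layers: A Non-Monotone Spectral Gap Threshold

Claude

*Autonomous unpublished manuscript*

*Abstract:* Han, Wang and Ying (2023) proved that least squares regression on community-based eigenvector centrality is consistent in a noisy network with $N$ nodes and a fixed number $L$ of layers, provided that the spectral gap is much larger than $\sqrt N$. We determine how far this condition can be relaxed when $L$ grows. We consider multiplexes with bounded nonnegative weights, independent homoscedastic Gaussian errors inside the layers, a fixed number of known communities, and no node of negligible centrality. The smallest gap that permits uniformly consistent estimation is not monotone in $L$, and its exponent jumps twice. For $L\asymp N^a$ and centralities scaled by $\sqrt{NL}$, it is $N^{1/2+o(1)}$ if $a<1/2$, of exact order $\sqrt L$ if $1/2<a<1$, and $N^{o(1)}\sqrt{N/L}$ if $a>1$. The lower bounds hold for all estimators when the community sizes are multiples of a suitable fixed integer. The unmodified least squares estimator attains all three thresholds.

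*Key words and phrases:* Eigenvector centrality, measurement errors, minimax lower bounds, multiplex networks, spectral gap.

## 1. Introduction

The importance of a node in a multilayer network is often measured by the leading eigenvector of the supra-adjacency matrix. Han, Wang and Ying (2023) average this eigenvector over layers and communities and use the result as a regressor, in a model they call CC-MNetR. When the network is measured with error, they prove consistency for fixed $L$ and a spectral gap $\delta\gg\sqrt N$. Layers can, however, be almost as numerous as nodes. Their own application has $N=56$ and $L=43$.

In this paper, we ask which gap is needed for a multiplex whose number of layers grows. One might expect the errors of different layers to average out, so that the required gap decreases steadily with $L$. For bounded weights and Gaussian errors, this is false. The requirement stays near $N^{1/2}$ until $L$ approaches $\sqrt N$, and then drops to about $N^{1/4}$. It next *increases* with $L$ and returns to $N^{1/2}$. When $L$ is of order $N$, it drops again, to at most a logarithm.

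Regression on noisy centralities in a single layer has been studied by Cai et al. (2021), Le and Li (2022) and Cai (2022). Improvements of the Davis and Kahan (1970) bound under random noise are given by O'Rourke, Vu and Wang (2018), Li et al. (2021) and, for general variance profiles, Liu, Wang and Wang (2026). These three papers concern low-rank signals and require a gap at least as large as the square root of the rank. Koltchinskii and Xia (2016) treat linear forms of eigenvectors when the gap exceeds the norm of the noise. For multiplexes, de Arruda et al. (2017) describe localization of the leading eigenvector on one layer. Taylor et al. (2016) find a gain of order $\sqrt L$ in community detection from aggregating identically distributed layers.

These results do not answer our question. A supra-adjacency matrix is not of low rank, since its interlayer part alone has $N$ eigenvalues equal to $L-1$. Our layers may differ arbitrarily. Moreover, summing over layers can magnify an eigenvector error by $\sqrt L$, so an accurate eigenvector need not give an accurate regressor.

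Under the assumptions of Section 3.1, our contributions are: (1) lower bounds for all estimators, the main one showing that a gap of order $\sqrt L$ is insufficient as long as a single layer can dominate; (2) matching bounds for least squares, with no rank assumption; and (3) a range of gaps in which community averages of centrality can be recovered from the network although node centralities cannot. The match is exact in order in the middle range of $L$, and exact in the exponent in the two outer ranges.

Section 2 recalls the model and Section 3 states the results. Section 4 constructs the least favourable networks, and Section 5 lists what remains open. All proofs are in the Supplementary Material.

## 2. Methodology

### 2.1 The multiplex framework

Let $A^{(1)},\dots,A^{(L)}$ be symmetric $N\times N$ matrices with nonnegative entries. Self-loops are allowed. The supra-adjacency matrix $B_0$ has diagonal blocks $A^{(\ell)}$, and all its other blocks equal $I_N$. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$. We observe
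$$B=B_0+E_0,\qquad E_0=\operatorname{diag}(E_1,\dots,E_L).$$
The interlayer blocks of a multiplex are known, so they carry no error.

### 2.2 Community-based centrality

Write $\|\cdot\|$ for the Euclidean and operator norms. Let $v=(v_1^\top,\dots,v_L^\top)^\top$ be the nonnegative unit leading eigenvector of $B_0$. The vector of *node centralities* is
$$s=v_1+\dots+v_L\in\mathbb R^N,\qquad 1\le\|s\|\le\sqrt L .$$
The nodes form $R$ known communities. Let $P_S$ be the orthogonal projection that replaces each coordinate by its community mean. For a scaling constant $a_N>0$, the community-based centrality of Han, Wang and Ying (2023) is
$$Z=\frac{a_N}{L}P_Ss .$$
Their theory takes $a_N=\sqrt N$ with $L$ fixed, and their application takes $a_N=\sqrt{NL}$.

### 2.3 The regression model

The CC-MNetR model is
$$y=X\beta_X+Z\beta_Z+\varepsilon .$$
Let $\hat v$ be a unit leading eigenvector of $B$ whose entries have a nonnegative sum, and compute $\hat s$ and $\hat Z$ from $\hat v$. The estimator $\tilde\beta_Z$ is the coefficient of $\hat Z$ in the least squares regression of $y$ on $(X,\hat Z)$.

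## 3. Theoretical results

### 3.1 Model assumptions

Limits are taken as $N\to\infty$, with $R$ fixed, $L\ge2$ and $\log L=O(\log N)$. The quantities $L,d,\delta,a_N$ may depend on $N$. We write $x\ll y$ for $x/y\to0$.

**Assumption 1 (Noise Structure).** The blocks $E_\ell$ are symmetric. Their entries on and above the diagonal are independent centered Gaussian variables, with variance $\sigma_b^2>0$ off the diagonal and $\sigma_0^2\in[0,2\sigma_b^2]$ on it. Also $\varepsilon\sim\mathcal N(0,\sigma_y^2I_N)$ with $\sigma_y>0$. These variances are fixed.

**Assumption 2 (Design Matrix).** The rows of $X$ are i.i.d. from a fixed law with mean zero and finite nonsingular covariance. The arrays $X$, $\varepsilon$ and $E_0$ are independent.

Block-diagonal Gaussian noise is the first noise example of Han, Wang and Ying (2023). The remaining assumptions describe the deterministic network.

**Assumption 3 (Layers).** The entries of every $A^{(\ell)}$ lie in $[0,M]$ for a fixed $M>0$, and $\|A^{(\ell)}\|\le d$.

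For $d=MN$, the second condition follows from the first.

**Assumption 4 (Centrality).** For a fixed $\kappa\in(0,1)$, $\min_i s_i\ge\kappa\|s\|/\sqrt N$.

For fixed $L$, this is the centrality condition of Han, Wang and Ying (2023).

**Assumption 5 (Spectral Gap).** $\lambda_1-\lambda_2\ge\delta>0$.

Let $\Theta$ be the set of $(B_0,\beta_X,\beta_Z)$ satisfying Assumptions 3–5 and $|\beta_Z|\le1$. Assumptions 1–5 are in force throughout, and all $O_P$ and $o_P$ statements are uniform over $\Theta$. We call $r_N$ a *lower rate* if, for some $c>0$ and all large $N$,
$$\inf_{\check\beta}\ \sup_{\Theta}\ \mathbb P\big(|\check\beta-\beta_Z|\ge c\,r_N\big)\ge\frac14 ,$$
where the infimum is over all estimators based on $(B,X,y)$. If $1$ is a lower rate, no estimator is uniformly consistent.

### 3.2 Lower bounds for all estimators

Our main lower bound applies when one layer can outweigh the interlayer coupling.

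**Theorem 1.** *Fix $\epsilon\in(0,1)$. Suppose that the community sizes are even, $L\to\infty$, $L\le(1-\epsilon)\min\{d,MN/2\}$ and $\delta\ll L$. Then*
$$\min\Big\{1,\ \frac{L}{a_N}+\frac{L}{\delta^2}\Big\}$$
*is a lower rate. In particular, if $\delta=O(\sqrt L)$, then no estimator is uniformly consistent, for any choice of $a_N$.*

The next result covers few layers and very many layers.

**Theorem 2.** *Fix $\epsilon\in(0,1/2)$ and let $d\ge\sqrt N$. There is an integer $J$, depending only on $\epsilon$, such that $1$ is a lower rate whenever the community sizes are multiples of $J$ and either*

*(i) $\max\{L,\delta\}\le N^{1/2-\epsilon}$, or*

*(ii) $\delta\le\min\{L,\ N^{-\epsilon}\sqrt{N/L}\}$.*

### 3.3 Least squares with many layers

Put $\eta=\sqrt{N\log N/L}$.

**Theorem 3.** *The least squares estimator satisfies the following.*

*(i) If $\delta\gg\sqrt N+L$, then*
$$\tilde\beta_Z-\beta_Z=O_P\Big(\frac L{a_N}+\frac{\sqrt N+L}{\delta}\Big).$$

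*(ii) If $\sqrt{N\log N}\ll L=O(N)$ and $\delta\gg\sqrt L$, then*
$$\tilde\beta_Z-\beta_Z=O_P\Big(\frac L{a_N}+\frac{L}{\delta^2}+\frac{N\log N}{L^2}\Big).$$

*(iii) If $L\gg\sqrt N$, $L\ge(1+\epsilon)d$ for a fixed $\epsilon>0$, and $\delta\gg\eta$, then*
$$\tilde\beta_Z-\beta_Z=O_P\Big(\frac{\sqrt L}{a_N}+\frac{\eta}{\delta}+\frac{\sqrt N}{L}\Big).$$

Substituting powers of $N$ in Theorems 1–3 gives the phase diagram.

**Corollary 1.** *Let $d=MN$, $a_N=\sqrt{NL}$, $L\asymp N^a$ and $\delta=N^b$, where $a\ge0$ and $a\notin\{1/2,1\}$. Define*
$$b^*(a)=\begin{cases}1/2,&a<1/2,\\ a/2,&1/2<a<1,\\ (1-a)/2,&a>1.\end{cases}$$
*If $b>b^*(a)$, then $\tilde\beta_Z$ is uniformly consistent. If $b<b^*(a)$ and the community sizes are multiples of a suitable integer $J(a,b)$, then no estimator is. For $1/2<a<1$ and even community sizes, an arbitrary sequence $\delta$ permits uniform consistency if and only if $\delta\gg\sqrt L$.*

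The theorems also identify a minimax rate. Under the conditions of Theorem 1, let $a_N=\sqrt{NL}$, $L\ge N^{3/5}(\log N)^{2/5}$ and $\delta\gg\sqrt L$. The last term in Theorem 3(ii) is then at most the first. Hence the minimax rate is
$$\sqrt{L/N}+L/\delta^2,$$
and least squares attains it.

When $\sqrt{N\log N}\ll d\le MN/2$ and $a_N\gg L$, the second jump occurs at $L\sim d$. For example, take $d=MN/2$. With $(1-\epsilon)d$ layers, a gap $\delta\gg\sqrt N$ is necessary. With $(1+\epsilon)d$ layers, $\delta\gg\sqrt{\log N}$ suffices.

### 3.4 The role of community averaging

For fixed $L$ and $\delta\gg\sqrt N$, the Davis–Kahan bound recovers the whole vector $s$. With many layers, there are gaps at which only its averages can be recovered.

**Theorem 4.** *Under the conditions of Theorem 1, suppose also that $L\ll N$ and $\delta=O((NL)^{1/4})$. Then no function $\check s$ of $B$ satisfies $\|\check s-s\|=o_P(\|s\|)$.*

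Suppose in addition that $L\gg\sqrt{N\log N}$ and $\delta\gg\sqrt L$. The proof of Theorem 3(ii) shows that $\|\hat v-v\|=o_P(1)$ and $\|\hat Z-Z\|=o_P(\|Z\|)$. Thus the eigenvector and the community-based centrality are estimated consistently, while the node centralities cannot be.

## 4. Least favourable networks

In both constructions, $Z$ is a constant vector. The response then identifies only the product $Z\beta_Z$, and the size of $Z$ must be learned from the network.

### 4.1 A weak link in a dominant layer

Put $m=L-1$, $\alpha=(1+\epsilon)m$ and $\Delta=4\max\{\delta,\sqrt L\}$. Split every community in half to obtain node sets $T$ and $T'$. Let $p$ and $q$ be their indicator vectors, normalized to unit length. For $t>0$, set
$$
\begin{aligned}
A^{(1)}&=(\alpha-1)pp^\top+(\alpha-\Delta-1)qq^\top+t(pq^\top+qp^\top),\\
A^{(\ell)}&=(\alpha-\Delta-m)qq^\top,\qquad \ell\ge2 .
\end{aligned}\tag{4.1}
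$$

To see the mechanism, take $\Delta\asymp\sqrt L$ and $t\asymp1$. The leading eigenvector lies almost entirely on $T$ in layer 1. A component of norm about $L^{-1/2}$ passes through the link $t$. The weights on $T'$ are tuned so that this component spreads over all layers, and summing over layers magnifies it by $\sqrt L$. A link no larger than its own measurement error therefore determines a constant fraction of $Z$.

### 4.2 Two hidden paths

Fix an integer $k>1/\epsilon$ and put $J=2k+2$. Consider $J$ types $(j,\pm)$, $0\le j\le k$. For $\xi\in\{+,-\}$, let $T_\xi$ be the adjacency matrix of the two paths $(0,+),\dots,(k,+)$ and $(0,-),\dots,(k,-)$, with unit loops added at $(0,+)$ and $(k,\xi)$. For a small constant $\zeta>0$, define
$$W_\xi=uu^\top+\zeta T_\xi,\qquad u=\mathbf 1_J/\sqrt J .$$
Assign types to nodes so that all types are equally frequent in every community. With $n=N/J$ and an amplitude $\Lambda>0$, set
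$$A_{ij}=\frac\Lambda n\,W_\xi(\text{type of }i,\ \text{type of }j).\tag{4.2}$$
The centrality depends on whether the two loops lie on the same path. We will randomize the assignment of nodes to paths so that the data cannot decide this.

## 5. Concluding remarks

For bounded-weight multiplexes with Gaussian errors, the gap condition $\delta\gg\sqrt N$ cannot be improved by a power of $N$ while $L\le N^{1/2-\epsilon}$. Beyond that range it can be improved without changing the estimator. The gain is not monotone, because additional layers also amplify errors made in a dominant layer.

We have not determined the subpolynomial factors in the two outer ranges, or the shape of the transition at $L=N^{1/2+o(1)}$. For $d>MN/2$, we locate the second jump only between $MN/2$ and $d$. Unequal error variances and general interlayer blocks, such as those of input-output tables, are not covered.

---

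# Supplementary Material

## S1. Proofs of the results in Section 3

### S1.1 Notation and cited tools

Constants $c,C$ depend only on the fixed quantities in the assumptions. Write $E=E_0$, $\mathcal A=\operatorname{diag}(A^{(1)},\dots,A^{(L)})$ and $\Sigma=(I_N,\dots,I_N)$. Then $s=\Sigma v$ and $\|\Sigma\|=\sqrt L$. Let $\Pi_\ell$ be the coordinate projection onto layer $\ell$, and let $x_\ell$ be the $\ell$th block of $x\in\mathbb R^{NL}$. Put
$$K=B_0+I=\mathcal A+\Sigma^\top\Sigma,\qquad \hat K=K+E,$$
with largest eigenvalues $\mu$ and $\hat\mu$. By nonnegativity, $\mu=\|K\|\ge\max\{L,\|\mathcal A\|\}$. Also $\delta\le2\mu$. The eigenvector equations read
$$(\mu-A^{(\ell)})v_\ell=s,\qquad(\hat\mu-A^{(\ell)}-E_\ell)\hat v_\ell=\hat s.\tag{S1}$$
The upper bounds use bounded weights through
$$\|\Pi_\ell K\|_F^2\le2M\,\mathbf 1^\top A^{(\ell)}\mathbf 1+2NL\le CN\mu.\tag{S2}$$
We orient $\hat v$ so that $\hat v^\top v\ge0$. Section S1.5 shows that this agrees with Section 2.3 with probability tending to one.

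Write $E=\sum_e\gamma_eH_e$, where $\gamma$ is standard Gaussian and $H_e$ is supported on one entry and its transpose. The map $\gamma\mapsto E$ is $C$-Lipschitz in operator norm. The standard tail bound for Gaussian matrices and a union bound over layers give a constant $C_0$ with
$$\mathbb P(\|E\|\ge C_0\sqrt N)\le e^{-N},\qquad\mathbb E\|E\|^k\le(C_0\sqrt N)^k\quad(k\le N).$$

For symmetric $Y$, define $\Gamma(Y)=\sum_eH_eYH_e$. This matrix is block diagonal, with blocks
$$\sigma_b^2\operatorname{tr}(Y_{\ell\ell})I+\sigma_b^2Y_{\ell\ell}-(2\sigma_b^2-\sigma_0^2)\operatorname{diag}(Y_{\ell\ell}).$$
Consequently,
$$\Big\|\Gamma(Y)-\sigma_b^2\sum_\ell\operatorname{tr}(\Pi_\ell Y)\Pi_\ell\Big\|\le C\|Y\|,\qquad \|\Gamma(Y)\|\le C\max_\ell\operatorname{tr}(\Pi_\ell Y)\ \text{ if }Y\succeq0.\tag{S3}$$

Besides Gaussian concentration and the Gaussian Poincaré inequality, we use four results.

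**(T1)** (Maurey–Pisier inequality; Pisier, 1986.) If $F$ is a matrix-valued polynomial and $\gamma'$ is an independent copy of $\gamma$, then
$$\mathbb E\|F(\gamma)-\mathbb EF(\gamma)\|\le\frac\pi2\,\mathbb E\Big\|\sum_e\gamma'_e\partial_eF(\gamma)\Big\|.$$

**(T2)** (Tropp, 2015, Theorem 4.1.1.) For deterministic $n\times n$ matrices $U_e$,
$$\mathbb E\Big\|\sum_e\gamma_eU_e\Big\|\le\sqrt{2\log(2n)}\,\max\Big\{\Big\|\sum_eU_eU_e^\top\Big\|,\Big\|\sum_eU_e^\top U_e\Big\|\Big\}^{1/2}.$$

**(T3)** (Second-order Stein inequality; see Bellec and Zhang, 2021.) For a Lipschitz vector field $F=(F_e)$,
$$\mathbb E\Big(\sum_e(\gamma_eF_e-\partial_eF_e)\Big)^2\le\mathbb E\sum_eF_e^2+\mathbb E\sum_{e,e'}(\partial_{e'}F_e)^2.$$

**(T4)** (Polyanskiy and Wu, 2018, Theorem 2; see also Abbe and Boix-Adserà, 2020.) Let the vertices of a finite multigraph carry independent uniform signs. Each edge $e$ reports the product of its two signs, flipped independently with probability $p_e$. Given the reports, the conditional mutual information between the signs at two vertices is at most $\log2$ times the probability that these vertices are connected when each edge is kept independently with probability $(1-2p_e)^2$.

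We also use the two-point bound. Suppose that two priors on $\Theta$ fix values of $\beta_Z$ differing by $2r$, and that their data laws are within total variation $1/2$. Then every estimator errs by at least $r$ with probability at least $1/4$ somewhere on $\Theta$. By Pinsker's inequality, a Kullback–Leibler divergence of at most $1/2$ suffices.

### S1.2 Three lemmas

The first lemma replaces the resolvent of the noise by a scalar, as Benaych-Georges and Nadakuditi (2011) and O'Rourke, Vu and Wang (2018) do for low-rank signals. Here (S2) takes the place of the rank.

**Lemma 1.** *Suppose that $L\gg\sqrt N$ and $\delta\gg\eta$. With probability tending to one, the spectral gap of $\hat K$ is at least $\delta/20$. Moreover,*
$$\|\hat v-v\|=O_P\big(\eta/\delta+\sqrt N/L\big).$$

*Proof.* **Step 1: Powers of the noise.** The law of $E$ is invariant under sign changes of coordinates, permutations within a layer and permutations of layers. Hence $\mathbb EE^k=c_kI$, with $|c_k|\le(C_0\sqrt N)^k$ for $k\le k_0:=\lceil\log N\rceil$. By (T1), with $E'$ an independent copy of $E$,
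$$\mathbb E\|K(E^k-c_kI)K\|\le\frac\pi2\sum_{j=0}^{k-1}\mathbb E\|KE^jE'E^{k-1-j}K\|.$$
Condition on $E$, and put $U=E^jK$ and $W=E^{k-1-j}K$. The two matrices in (T2) are $U^\top\Gamma(WW^\top)U$ and $W^\top\Gamma(UU^\top)W$. Since $E$ commutes with each $\Pi_\ell$, (S2) and (S3) bound both norms by $C\|E\|^{2k-2}N\mu^3$. As $\mu\ge L$,
$$\mathbb E\|K(E^k-c_kI)K\|\le Ck(C_0\sqrt N)^{k-1}\mu^2\eta.\tag{S4}$$

**Step 2: The resolvent.** Work on the event $\|E\|<C_0\sqrt N$, and put $r=2C_0\sqrt N/\mu=o(1)$. For $z\ge\mu/2$, define
$$g(z)=(z-E)^{-1},\qquad\phi(z)=\sum_{k=0}^{k_0}c_kz^{-k-1},\qquad\Psi(z)=g(z)-\phi(z)I.$$
The Neumann series gives
$$\Xi:=\sup_{z\ge\mu/2}\|K\Psi(z)K\|\le\sum_{k=1}^{k_0}(2/\mu)^{k+1}\|K(E^k-c_kI)K\|+C\mu r^{k_0+1}.$$
By (S4), the sum has expectation at most $C\eta\sum_kkr^{k-1}$. The last term is $O(1/L)$, since $\mu r^2\le CN/L$ and $r^{k_0-1}\le1/N$ for large $N$. Thus $\Xi=O_P(\eta)=o_P(\delta)$.

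Let $\omega=1/\phi$. Uniformly in $z\ge\mu/2$, the same series give $\|\Psi(z)\|=o(1/z)$, $\omega(z)=(1+o(1))z$ and $\omega'(z)=1+o(1)$. Define $z_0,z_1\in[\mu/2,2\mu]$ by
$$\omega(z_0)=\mu-\delta/16,\qquad\omega(z_1)=\mu-\delta/8.$$
Then $z_0-z_1\ge\delta/20$ for large $N$.

**Step 3: At most one eigenvalue is at least $z_1$.** Let $\hat Kx=zx$, with $\|x\|=1$ and $z\ge z_1$. Then $z\le2\mu$ and $x=g(z)Kx$. Multiplying by $\omega(z)K$ gives
$$(\omega(z)-K)Kx=\omega(z)K\Psi(z)Kx.$$
On $v^\perp$ we have $\omega(z)-K\succeq(7\delta/8)I$, so $\|(I-vv^\top)Kx\|\le C\mu\Xi/\delta$. Since $zx=Kx+Ex$,
$$\|(I-vv^\top)x\|\le C(\Xi/\delta+\sqrt N/\mu)=o_P(1).\tag{S5}$$
Two orthogonal unit vectors cannot both be this close to the line through $v$.

**Step 4: One eigenvalue exceeds $z_0$.** Evaluate $\phi$ and $\Psi$ at $z_0$, and take $x=g(z_0)v=\phi v+\Psi v$. Then
$$x^\top(\hat K-z_0)x=x^\top Kx-x^\top v=\phi^2\delta/16+(2\phi\mu-1)v^\top\Psi v+v^\top\Psi K\Psi v.$$
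Because $v=Kv/\mu$, we have $|v^\top\Psi v|\le\Xi/\mu^2$ and $\|K\Psi v\|\le\Xi/\mu$. The last two terms are therefore $O(\Xi/\mu^2)$, whereas $\phi\asymp1/\mu$. The expression is positive with probability tending to one, and then $\hat\mu>z_0$. Step 3 and (S5) complete the proof. $\square$

The next lemma says that, in any fixed direction, the noise acts on $\hat v$ like a deterministic scalar in each layer.

**Lemma 2.** *Suppose that $\sqrt{N\log N}\ll L=O(N)$ and $\delta\gg\sqrt L$. There is a deterministic matrix $D=\sum_\ell\nu_\ell\Pi_\ell$, with $\max_\ell|\nu_\ell-\nu_1|\le CN/L^{3/2}$, such that for every deterministic $x$,*
$$x^\top(E-D)\hat v=O_P\Big(\max_\ell\|x_\ell\|+\Big(\frac1\delta+\frac N{L^2}\Big)\|x\|\Big).$$
*The implicit constants do not depend on $x$.*

*Proof.* **Step 1: A cutoff.** The hypotheses imply $\delta\gg\eta$, so Lemma 1 applies. The gap $\hat\delta$ of $\hat K$ is a $C$-Lipschitz function of $\gamma$ with median at least $\delta/20$. By Gaussian concentration, the open set
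$$\Omega=\{\hat\delta>\delta/40,\ \|E\|<C_0\sqrt N\}$$
satisfies $\mathbb P(\Omega^c)\le2e^{-c\delta^2}+e^{-N}$. This is smaller than every negative power of $N$.

Put $\varphi(x)=\min\{1,(2x-1)_+\}$ and
$$\chi=\varphi(40\hat\delta/\delta)\,\varphi(C_0\sqrt N/\|E\|).$$
Then $\chi$ is $C$-Lipschitz and equals one on $\Omega$. On its support, define
$$Q=(\hat\mu-\hat K)^+,\qquad g=(\hat\mu-E)^{-1},\qquad t_\ell=\operatorname{tr}(\Pi_\ell Q),$$
where $+$ denotes the pseudoinverse. There $\|Q\|\le80/\delta$ and $\|g\|\le2/\mu$. Products with $\chi$ are extended by zero. Set $\nu_\ell=\sigma_b^2\,\mathbb E(\chi t_\ell)$.

**Step 2: The $\nu_\ell$ are nearly equal.** Let $\hat P=I-\hat v\hat v^\top$. From $(\hat\mu-E-K)Q=\hat P$ and its transpose,
$$Q=g\hat P+gKQ=g\hat P+gK\hat Pg+gKQKg.$$
The matrix $g$ commutes with $\Pi_\ell$. The first identity and (S2) give
$$\|\Pi_\ell Q\|_F^2\le C\Big(\frac N{\mu^2}+\frac N{\mu\delta^2}\Big)\le\frac{CN}{L^2}.\tag{S6}$$
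The second identity and the Cauchy–Schwarz inequality give
$$\big|t_\ell-\operatorname{tr}(\hat\mu-E_\ell)^{-1}\big|\le C\Big(\frac1\mu+\frac N{\mu^{3/2}}+\frac N{\mu\delta}\Big)\le\frac{CN}{L^{3/2}}.$$
Let $\bar\mu=\mathbb E\hat\mu=\mu+O(\sqrt N)$. Replacing $\hat\mu$ by $\bar\mu$ changes the last trace by at most $CN\mu^{-2}|\hat\mu-\bar\mu|$. The Poincaré inequality gives $\operatorname{Var}(\hat\mu)\le C$. Therefore
$$\mathbb E(\chi t_\ell)=\mathbb E\Big[\mathbf 1_{\{\|E\|<C_0\sqrt N\}}\operatorname{tr}(\bar\mu-E_\ell)^{-1}\Big]+O(N/L^{3/2}).$$
The expectation on the right does not depend on $\ell$, since the noise blocks are exchangeable.

**Step 3: The $t_\ell$ concentrate.** The derivative of $Q$ in a symmetric direction $H$ is
$$Q\big(H-(\hat v^\top H\hat v)I\big)Q-Q^2H\hat v\hat v^\top-\hat v\hat v^\top HQ^2.$$
The derivative of $t_\ell$ is thus at most $2\|H\|(\|\Pi_\ell Q\|_F^2+\|Q\|^2)$ in absolute value. Also $|t_\ell|\le CN/\delta$, and $\nabla\chi=0$ on $\Omega$. By (S6) and the Poincaré inequality,
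$$\operatorname{Var}(\chi t_\ell)\le C(N/L^2+\delta^{-2})^2.$$
With $\hat D=\sigma_b^2\sum_\ell\chi t_\ell\Pi_\ell$, it follows that
$$\mathbb E\|(\hat D-D)x\|^2\le C(N/L^2+\delta^{-2})^2\|x\|^2.\tag{S7}$$

**Step 4: Stein's inequality.** Let $f=\chi\,\hat v\hat v^\top v$. This is a Lipschitz function of $\gamma$, with
$$\partial_ef=(\partial_e\chi)\hat v\hat v^\top v+\chi\big(QH_e\hat v\hat v^\top v+\hat v\hat v^\top H_eQv\big).$$
By (S3) and (S6), on the support of $\chi$,
$$\sum_e\|\partial_ef\|^2\le C\big(1+\|\Gamma(Q^2)\|+\|Q\|^2\big)\le C.$$
For every vector $w$, (S3) also gives
$$\sum_e(x^\top H_ew)^2=w^\top\Gamma(xx^\top)w\le C\max_\ell\|x_\ell\|^2\|w\|^2.$$
Applying (T3) to $F_e=x^\top H_ef$, we obtain
$$x^\top Ef-\sum_ex^\top H_e\partial_ef=O_P\big(\max_\ell\|x_\ell\|\big).$$
On $\Omega$, the sum equals
$$x^\top\Gamma(Q)f+x^\top\Gamma(\hat v\hat v^\top)Qv=x^\top\hat Df+O(\|x\|/\delta),$$
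again by (S3). Replace $\hat D$ by $D$ using (S7). Finally, $f=(\hat v^\top v)\hat v$ on $\Omega$, and $\hat v^\top v=1-o_P(1)$ by Lemma 1. $\square$

By positivity, the effect of a diagonal perturbation escapes the factor $\sqrt L$ when we sum over layers.

**Lemma 3.** *Let $L\to\infty$. Let $D$ be diagonal, with $\|D-\nu I\|\le h$ for some real $\nu$, where $h\log L\ll\delta$. For large $N$, $K+D$ has gap at least $\delta/2$, and its nonnegative unit leading eigenvector $v'$ satisfies*
$$\|v'-v\|\le\frac{Ch}\delta,\qquad\|\Sigma v'-s\|\le C\Big(\frac{h\log L}\delta+\frac1{L^2}\Big)\|s\|.$$

*Proof.* The gap and the first bound follow from the Weyl and Davis–Kahan inequalities. Let $\mu'$ be the largest eigenvalue of $K+D$. The matrices $K+D-\mu'I$ and $K-\mu I$ differ by a diagonal matrix of norm at most $2h$.

The exponential is entrywise monotone on matrices with nonnegative off-diagonal entries, as one sees by adding a multiple of $I$. Hence $f=e^{t(K+D-\mu'I)}v$ satisfies
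$$e^{-2ht}v\le f\le e^{2ht}v$$
entrywise, and so $\|\Sigma f-s\|\le(e^{2ht}-1)\|s\|$. The spectral theorem gives
$$\|\Sigma f-(v^\top v')\Sigma v'\|\le\sqrt L\,e^{-t\delta/2}.$$
Take $t=6\log L/\delta$, and use $1-v^\top v'\le Ch^2/\delta^2$ and $\|s\|\ge1$. $\square$

### S1.3 Proof of Theorem 1

Use the network (4.1). Put
$$g_0=\frac{1+\epsilon}\epsilon,\qquad t_0=g_0\frac{\Delta^2-m}m.$$
Then $t_0\ge15$ and $t_0\asymp\Delta^2/L\ll\Delta\ll L$. All estimates below are uniform in $t\in[t_0,2t_0]$. For large $N$, the weights lie in $[0,2\alpha/N]\subset[0,M]$, and the layer norms are at most $\alpha+t\le d$. Thus Assumption 3 holds.

**Step 1: The gap.** Let $e_1,\dots,e_L$ be the standard basis of $\mathbb R^L$, and let $\bar e=m^{-1/2}\sum_{\ell\ge2}e_\ell$. The vectors $\bar e\otimes p$, $e_1\otimes p$, $e_1\otimes q$, $\bar e\otimes q$ span an invariant subspace, on which $K$ acts as
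$$\begin{pmatrix}m&\sqrt m&0&0\\ \sqrt m&\alpha&t&0\\0&t&\alpha-\Delta&\sqrt m\\0&0&\sqrt m&\alpha-\Delta\end{pmatrix}.$$
On the orthogonal complement, the eigenvalues belong to $\{0,L,\alpha-\Delta-m\}$. Clearly $\mu\ge\alpha$. Deleting the second row and column and using interlacing shows that all other eigenvalues of $K$ are at most $\alpha-\Delta+\sqrt m$. The gap is at least $3\Delta/4\ge\delta$.

**Step 2: The centrality.** Put $\rho=\mu-\alpha+\Delta\ge\Delta$. In the basis above, $v=z/\|z\|$, where
$$z=\Big(\frac{\sqrt m}{\mu-m},\ 1,\ \frac{t\rho}{\rho^2-m},\ \frac{t\sqrt m}{\rho^2-m}\Big).$$
The second row of the eigenvector equation gives
$$0\le\mu-\alpha=\frac m{\mu-m}+\frac{t^2\rho}{\rho^2-m}\le\frac1\epsilon+\frac{2t^2}\Delta\ll\Delta.$$
Hence $\rho\sim\Delta$, and all coordinates of $z$ except the second tend to zero. Summing over layers,
$$s=\frac{f_1p+f_2q}{\|z\|},\qquad f_1=\frac\mu{\mu-m}\sim g_0,\qquad f_2=\frac{t(\rho+m)}{\rho^2-m}\sim g_0\frac t{t_0}.\tag{S8}$$
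Every community is split in half, so
$$Z=\frac{a_N}L\,\theta(t)\,\frac{\mathbf 1}{\sqrt N},\qquad\theta(t)=\frac{f_1+f_2}{\sqrt2\,\|z\|}\asymp1.$$

**Step 3: Sensitivity to $t$.** The derivative $d\mu/dt$ is twice the product of the two middle coordinates of $z/\|z\|$, so it is $O(t/\Delta)$. The logarithmic derivatives of $\mu$, $\mu-m$, $\rho$, $\rho+m$ and $\rho^2-m$ are therefore $O(t/\Delta^2)=o(1/t)$. The three small coordinates of $z$ have logarithmic derivatives $O(1/t)$, so that of $\|z\|$ is $o(1/t)$. For large $N$,
$$\frac d{dt}\log\theta(t)=\frac1t\Big(\frac{f_2}{f_1+f_2}+o(1)\Big)\ge\frac1{3t}.\tag{S9}$$

**Step 4: Two-point bounds.** Fix $0<\tau\le\min\{1,\sigma_b\}$ with $1+\tau<1/\kappa$, and put $t_1=t_0+\tau$. By (S8), Assumption 4 holds at $t_0$ and $t_1$. Take $\beta_X=0$ and compare
$$(t,\beta_Z)=(t_0,1)\qquad\text{with}\qquad(t,\beta_Z)=\big(t_1,\theta(t_0)/\theta(t_1)\big).$$
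The law of $(X,y)$ is the same in both cases, and $(X,y)$ is independent of $B$. The means of $N^2/4$ independent entries of $B$ differ by $2\tau/N$. The divergence is therefore $\tau^2/(2\sigma_b^2)\le1/2$. By (S9), the coefficients differ by at least $c/t_0\asymp\min\{1,L/\delta^2\}$.

Next fix $t=t_0$, and compare $\beta_Z=0$ with $\beta_Z=\min\{1,\sigma_y/\|Z\|\}$. The divergence is again at most $1/2$, and $\|Z\|\asymp a_N/L$. Taking the better of the two bounds proves the theorem. $\square$

### S1.4 Proof of Theorem 2

Use the construction of Section 4.2.

**Step 1: The two type matrices have different centralities.** Let $\lambda_\xi(\zeta)$ and $p_\xi$ be the leading eigenvalue and positive unit eigenvector of $W_\xi$, and put $\theta_\xi=u^\top p_\xi$. Near $\zeta=0$, $\lambda_\xi$ is analytic and solves
$$1=\sum_{j\ge0}\zeta^j\,(u^\top T_\xi^ju)\,\lambda^{-j-1}.$$
The number $Ju^\top T_\xi^ju$ counts walks of length $j$. Walks that use at most one of the two loops are equally numerous in the two graphs. Walks that use both exist only for $\xi=+$. The shortest have length $k+2$, and there are two of them. Hence
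$$\lambda_+(\zeta)-\lambda_-(\zeta)=(2/J)\zeta^{k+2}+O(\zeta^{k+3}).$$
Since $\lambda_\xi'=p_\xi^\top T_\xi p_\xi$, we have $\theta_\xi^2=\lambda_\xi-\zeta\lambda_\xi'$. Therefore
$$\theta_+^2-\theta_-^2=-\zeta^{k+2}+O(\zeta^{k+3}).$$
Fix $\zeta\le1/4$ so small that $\theta_+<\theta_-$ and all entries of $p_\pm$ exceed $\kappa/\sqrt J$. As $\|T_\xi\|\le2$, the matrix $A$ in (4.2) has leading eigenvalue in $[\Lambda,2\Lambda]$. Its other eigenvalues are at most $\Lambda/2$.

**Step 2: The multiplex.** In case (i), take $\Lambda=N^{(1-\epsilon)/2}$, $A^{(1)}=A$ and $A^{(\ell)}=0$ for $\ell\ge2$. The gap is at least $\Lambda/2-L\ge\delta$. By (S1), $v_\ell=s/\mu$ for $\ell\ge2$, and so $v_1=(1-(L-1)/\mu)s$. It follows that $s$ is a leading eigenvector of $A$ and that $\|s\|\to1$.

In case (ii), take $\Lambda=N^{(1-\epsilon)/2}/\sqrt L$ and $A^{(\ell)}=A$ for all $\ell$. The gap is at least $\min\{L,\Lambda/2\}\ge\delta$. Again $s$ is a leading eigenvector of $A$, now with $\|s\|=\sqrt L$.

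In both cases, Assumptions 3–5 hold for large $N$. The regressor is a constant vector $Z_\xi$ that does not depend on the assignment of types, and $\|Z_+\|/\|Z_-\|\to\theta_+/\theta_-<1$. Take $\beta_X=0$. Set $\beta_Z=1$ if $\xi=+$, and $\beta_Z=\|Z_+\|/\|Z_-\|$ if $\xi=-$. Then the law of $(X,y)$ is the same for all these parameters.

**Step 3: Hiding $\xi$.** Pair the nodes within each community, and distribute its pairs equally among the levels $0,\dots,k$. Each level receives $n$ pairs in total. Give all pairs at level $0$ a common sign $x_{\rm in}$, all pairs at level $k$ a common sign $x_{\rm out}$, and every other pair its own sign. These signs are independent and uniform. Put $\xi=x_{\rm in}x_{\rm out}$.

If pair $i$ has level $j$ and sign $x_i$, give its first node the type $(j,x_ix_{\rm in})$ and its second node the type $(j,-x_ix_{\rm in})$. The looped types always belong to the first nodes at levels $0$ and $k$. Thus $A$ depends on the signs only through the terms
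$$\frac{\Lambda\zeta}{2n}\,x_ix_{i'}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$$
in the blocks joining pairs at adjacent levels. Projecting the data on these contrasts, and averaging over layers in case (ii), gives sufficient statistics
$$Y_{ii'}\sim\mathcal N(\psi x_ix_{i'},1),\qquad\psi^2=O(N^{-1-\epsilon}),$$
which are independent given the signs.

The absolute values $|Y_{ii'}|$ are independent of each other and of the signs. Given these values, the sign of $Y_{ii'}$ is a report as in (T4), with $1-2p_e=\tanh(\psi|Y_{ii'}|)$. After averaging over the absolute values, edges are kept independently with probability at most $\psi^2(1+\psi^2)\le2\psi^2$.

Any path between the vertices carrying $x_{\rm in}$ and $x_{\rm out}$ has at least $k$ edges. At most $n^2(2n)^{k-1}$ self-avoiding paths with $k$ edges start at the first of these vertices. By (T4),
$$I(x_{\rm in};x_{\rm out}\mid Y)\le n(4n\psi^2)^k=O(N^{1-k\epsilon})\to0.$$
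Flipping all signs leaves the law of $Y$ unchanged, so $x_{\rm out}$ is independent of $Y$. Hence
$$I(\xi;Y)\le I(x_{\rm out};Y,x_{\rm in})=I(x_{\rm in};x_{\rm out}\mid Y)\to0.$$
By Pinsker's inequality, the total variation between the data laws given $\xi=+$ and $\xi=-$ tends to zero. The two-point bound completes the proof. $\square$

### S1.5 Proof of Theorem 3

**Step 1: Reduction to the centrality.** Suppose that
$$\|P_S(\hat s-s)\|=O_P(r_N\|s\|),\qquad r_N\to0.\tag{S10}$$
Assumption 4 gives $\|P_Ss\|\ge\mathbf 1^\top s/\sqrt N\ge\kappa\|s\|$. Therefore $\mathbf 1^\top\hat s>0$ with probability tending to one, so the two orientations of $\hat v$ agree. Also $\|\hat Z-Z\|=O_P(r_N\|Z\|)$.

Let $P_X$ be the projection onto the columns of $X$. By Assumption 2, $\mathbb E(\|X^\top\hat Z\|^2\mid E)\le C\|\hat Z\|^2$ and $\|(X^\top X)^{-1}\|=O_P(1/N)$. Hence $\hat Z^\top P_X\hat Z=o_P(\|\hat Z\|^2)$. Since $\varepsilon$ is independent of $(X,E)$,
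$$\tilde\beta_Z-\beta_Z=\frac{\hat Z^\top(I-P_X)\{(Z-\hat Z)\beta_Z+\varepsilon\}}{\hat Z^\top(I-P_X)\hat Z}=O_P\Big(r_N+\frac L{a_N\|s\|}\Big).\tag{S11}$$
As $\|s\|\ge1$, it remains to prove (S10) in each case, and to show that $\|s\|\asymp\sqrt L$ in case (iii).

**Step 2: Case (i).** Since $\mathcal A\preceq K$, all layers except possibly one, say the first, have largest eigenvalue at most $\mu-\delta$. On the event $\|E\|\le\delta/4$, (S1) gives
$$\|s-v_1\|\le L\|s\|/\delta,\qquad\|\hat s-\hat v_1\|\le2L\|\hat s\|/\delta.$$
In particular, $\|s\|$ and $\|\hat s\|$ are at most $2$ for large $N$. The Davis–Kahan bound gives $\|\hat v_1-v_1\|=O_P(\sqrt N/\delta)$. Thus (S10) holds with $r_N=(\sqrt N+L)/\delta$.

**Step 3: Case (iii).** Here
$$\|s\|^2=\mu-v^\top\mathcal Av\ge L-d\ge\frac{\epsilon L}{1+\epsilon}.$$
Since $\|\hat s-s\|\le\sqrt L\|\hat v-v\|$, Lemma 1 gives (S10) with $r_N=\eta/\delta+\sqrt N/L$.

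**Step 4: Case (ii), linear forms of $\hat v$.** Put $\varrho=N\log N/L^2$. Take $D$ from Lemma 2. With $h=CN/L^{3/2}$ we have $h\log L/\delta=O(\varrho)$, so Lemma 3 applies. Let $\mu'$ and $v'$ be the leading eigenvalue and eigenvector of $K+D$, and put
$$s'=\Sigma v',\qquad Q'=(\mu'-K-D)^+,\qquad\hat c=\hat v^\top v'.$$
Then $\|Q'\|\le2/\delta$. Lemmas 1 and 3 give
$$\|s'-s\|\le C\varrho\|s\|,\qquad1-\hat c=\tfrac12\|\hat v-v'\|^2=O_P(\varrho).\tag{S12}$$

The equation for $\hat v$ can be written as
$$(\mu'-K-D)\hat v=(E-D)\hat v-(\hat\mu-\mu')\hat v.$$
Its inner product with $v'$, together with Lemma 2, shows that $\hat\mu-\mu'=O_P(1)$. For deterministic $w$, its inner product with $x=Q'w$ gives
$$w^\top(\hat v-\hat cv')=x^\top(E-D)\hat v-(\hat\mu-\mu')x^\top\hat v.\tag{S13}$$
By Lemma 2, the right side is $O_P(\|x\|)=O_P(\|w\|/\delta)$. Apply this crude bound with $x$ in place of $w$. Since $x\perp v'$, it yields $x^\top\hat v=O_P(\|x\|/\delta)$. Returning to (S13),
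$$w^\top(\hat v-\hat cv')=O_P\Big(\max_\ell\|x_\ell\|+\Big(\frac1\delta+\frac N{L^2}\Big)\|x\|\Big).\tag{S14}$$

**Step 5: Case (ii), the blocks of $x$.** Take $w=\Sigma^\top u$ for a unit vector $u\in\mathbb R^N$. Then $\|x\|\le2\sqrt L/\delta$. We claim that
$$\max_\ell\|x_\ell\|\le C\Big(\frac L{\delta^2}+\frac1\delta\Big)\|s'\|.\tag{S15}$$
Let $G_\ell=(\mu'-\nu_\ell)I-A^{(\ell)}$. These matrices are the diagonal blocks of
$$(\mu'-K-D)+\Sigma^\top\Sigma\succeq\frac\delta2(I-v'v'^\top).$$
This inequality and the equations defining $v'$ and $x$ give
$$G_\ell\succeq\frac\delta2(I-v'_\ell v_\ell'^\top),\qquad G_\ell v'_\ell=s',\qquad G_\ell x_\ell=\Sigma x+u-(u^\top s')v'_\ell.$$
The last vector has norm at most $2L/\delta+2\|s'\|$, because $\|s'\|\ge1$. From
$$\frac\delta2\big\{\|x_\ell\|^2-(x_\ell^\top v'_\ell)^2\big\}\le\|x_\ell\|\,\|G_\ell x_\ell\|,$$
we obtain
$$\|x_\ell\|\le\frac{4L}{\delta^2}+\frac{4\|s'\|}\delta+|x_\ell^\top v'_\ell|.$$

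If $\|v'_\ell\|^2\le1/2$, the last term can be absorbed into the left side. Otherwise, every $j\ne\ell$ has $G_j\succeq(\delta/4)I$. By nonnegativity,
$$\frac\delta4\sum_{j\ne\ell}\|v'_j\|^2\le\sum_{j\ne\ell}v_j'^\top s'\le\|s'\|^2.$$
Since $x\perp v'$, it follows that
$$|x_\ell^\top v'_\ell|=\Big|\sum_{j\ne\ell}x_j^\top v'_j\Big|\le\frac{4\sqrt L}{\delta^{3/2}}\|s'\|\le2\Big(\frac L{\delta^2}+\frac1\delta\Big)\|s'\|.$$
This proves (S15).

**Step 6: Case (ii), conclusion.** Combining (S12), (S14) and (S15), and using $\sqrt L\le\delta$,
$$u^\top(\hat s-s)=O_P\big((L/\delta^2+1/\delta+\varrho)\|s\|\big).$$
We have $1/\delta\le L/\delta^2+1/L$, and $1/L=O(\varrho)$ because $L=O(N)$. Let $u$ range over the $R$ normalized community indicators. This gives (S10) with $r_N=L/\delta^2+\varrho$, and (S11) completes the proof. $\square$

### S1.6 Proof of Theorem 4

Keep the notation of Section S1.3. Divide $T'$ into $k\asymp N/L$ groups of sizes $n_j\asymp L$, with $n_j\ge\alpha/M$. Let $q_1,\dots,q_k$ be their normalized indicators. For $\xi\in\{0,1\}^k$, modify (4.1) by replacing $qq^\top$ with $\sum_jq_jq_j^\top$, and replacing $tq$ in the link term with
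$$w_\xi=t_0\sum_{j=1}^k(1+\tau\xi_j)\sqrt{2n_j/N}\,q_j.$$
The weights are still at most $M$, and the layer norms are at most $\alpha+2t_0\le d$.

The four-dimensional calculation of Section S1.3 applies with $t=\|w_\xi\|\in[t_0,2t_0]$ and $q=w_\xi/t$. The only new eigenvalues are $\alpha-\Delta\pm\sqrt m$, so the gap is still at least $\delta$. By (S8), uniformly in $\xi$ and $i$,
$$s_i=(g_0+o(1))\sqrt{2/N}\times\begin{cases}1,&i\in T,\\1+\tau\xi_j,&i\text{ in group }j.\end{cases}\tag{S16}$$
In particular, Assumption 4 holds and $\|s\|\asymp1$.

Let $\xi$ be uniform. The statistics $p^\top(A^{(1)}+E_1)q_j$ are sufficient for $\xi$. Given $\xi$, they are independent and normal with variance $\sigma_b^2$. The $j$th mean depends only on $\xi_j$, and its two possible values differ by
$$\tau t_0\sqrt{2n_j/N}=O\big(\Delta^2/\sqrt{NL}\big)=O(1).$$
Every decoder based on $B$ therefore gets an expected fraction at least $c>0$ of the coordinates of $\xi$ wrong.

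Suppose that $\|\check s-s\|=o_P(\|s\|)$. Decode $\xi_j$ by comparing the mean of $\check s$ on group $j$ with $g_0(1+\tau/2)\sqrt{2/N}$. By (S16), each wrong coordinate contributes at least $c/k$ to $\|\check s-s\|^2$. The fraction of wrong coordinates is then $o_P(1)$, so its expectation tends to zero. This is a contradiction. $\square$
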